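\documentclass[aps,prl,reprint,floatfix]{revtex4-1}
\usepackage{amssymb,amsmath}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sn}{sn}

\begin{document}

\title{Polynomial fidelity susceptibility of typical eigenstates in interacting integrable chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Gaussian random ensembles the fidelity susceptibility of a typical eigenstate is proportional to the Hilbert space dimension. Numerics suggest that it is only polynomial in the number of sites $L$ when an interacting integrable chain is deformed along an integrable direction. We prove this for typical states and couplings of open XYZ and XXZ chains, the periodic XXZ and Hubbard chains, and the periodic XYZ chain of odd length. The square root of the susceptibility, averaged over an eigenbasis and integrated over all real couplings, is at most $18L^2$. If levels are permanently degenerate, the basis must be chosen suitably. Hence, for most eigenstates and most couplings in a fixed interval, the susceptibility is $O(L^4)$. The proof bounds the motion of eigenstates by the degree of the conservation laws as polynomials in the coupling. In the same models the mean susceptibility integrated over complex couplings is at most $4\pi L^2$. For almost every nearest-neighbor perturbation of the open XXZ chain we compute that integral exactly, and it grows as $2^L$.
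\end{abstract}

\maketitle

Chaotic and integrable quantum systems are traditionally told apart by their spectra. Chaotic levels repel like those of Gaussian random ensembles (GRE) \cite{BGS}, while integrable levels are nearly uncorrelated \cite{BT}. Level dynamics, the motion of the spectrum of $H(\lambda)=H_0+\lambda H_1$ with the coupling $\lambda$, refines this picture \cite{Pechukas,Zak23}. Chaotic levels undergo avoided crossings. Integrable levels pass through each other, which has been traced to conservation laws that depend polynomially on $\lambda$ \cite{HL,YAS,OWY}.

The accompanying motion of a normalized eigenstate $\psi_n$ is measured by the fidelity and its susceptibility $\chi_n$ \cite{ZP,YLG},
\begin{align}
{\cal F}_n(\lambda,\lambda+\delta)&=|\langle\psi_n(\lambda)|\psi_n(\lambda+\delta)\rangle|\nonumber\\
&=1-\tfrac12\chi_n(\lambda)|\delta|^2+O(|\delta|^3).\label{fid}
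\end{align}
Thus $\sqrt{\chi_n}$ is the Fubini--Study speed of the state. For real $\lambda$ and a nondegenerate level,
\begin{equation}
\chi_n=\sum_{m:\,E_m\ne E_n}\frac{|H_{1,nm}|^2}{(E_n-E_m)^2}.\label{sum}
\end{equation}
For a smooth orthonormal eigenbasis with degenerate levels, the sum in \eqref{sum} is at most $\chi_n$. Our upper bounds at real $\lambda$ therefore apply to it too.

Sierant, Maksymov, Ku\'s and Zakrzewski \cite{SMKZ} proposed the distribution of $\chi$ over excited states as a diagnostic of chaos, and computed it for GRE. At the band center of $N\times N$ matrices, $\chi/N$ has a nontrivial limit law. For $L$ spins this corresponds to growth as $2^L$. Pandey, Claeys, Campbell, Polkovnikov and Sels \cite{Pandey} then found numerically that a regularized mean of $\chi$ grows only polynomially in the open XXZ chain when $\lambda$ is the anisotropy. This contrast is now a standard probe of integrability breaking \cite{LeBlond,Kim,Orlov,Pawlowski}. Polynomial growth can be computed for free fermions \cite{Pandey}, and related numerical evidence exists for Richardson--Gaudin models \cite{Lutz}. We know of no proof for an interacting chain, where the denominators in \eqref{sum} are exponentially small and the matrix elements are not sparse. In this letter we prove polynomial growth for typical eigenstates and couplings, without estimating any matrix element or gap.

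Let $H_0,H_1$ be Hermitian elements of the space ${\cal M}_N$ of complex $N\times N$ matrices. We say that $H(\lambda)$ has an \emph{eigenbasis of degree at most $D$} if there is a polynomial $\omega\not\equiv0$ of degree at most $D$, with values in $\bigwedge^N{\cal M}_N$, such that for every real $\lambda$
\begin{equation}
\omega(\lambda)=\alpha\,P_1\wedge\dots\wedge P_N .\label{deg}
\end{equation}
Here $P_n=|\psi_n\rangle\langle\psi_n|$ for some orthonormal eigenbasis of $H(\lambda)$, and the scalar $\alpha$ may vanish.

The main example is $\omega=Q_1\wedge\dots\wedge Q_N$, where the $Q_j(\lambda)$ are matrix polynomials that are linearly independent at some $\lambda$, and for real $\lambda$ are normal and commute with each other and with $H$. One can then take $D=\sum_j\deg Q_j$. So $D/N$ is the mean degree of a complete set of conservation laws.

For complex $\lambda$ we define $\chi_n$ by \eqref{fid}, using right eigenvectors. We write $\rho_n(\lambda)$ for the radius of convergence of the perturbation series of $P_n$ about $\lambda$.

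\medskip\noindent\textbf{Theorem 1.} \emph{An eigenbasis of degree at most $D$ is analytic on the real axis. It continues analytically, up to relabeling, to the complex plane with at most $2D$ points removed. Moreover, for all $y>0$,}
\begin{gather}
\sum_n\int_{\mathbb R}\sqrt{\chi_n}\,d\lambda\le\sqrt2\,\pi D,\label{len}\\
\int_{\mathbb C}\sum_n\chi_n\,d^2\lambda\le\pi D,\label{area}\\
\sum_n\big|\{\lambda\in\mathbb R:\rho_n(\lambda)<y\}\big|\le8Dy .\label{rad}
\end{gather}

Complete proofs of all results are in the supplementary material below. For \eqref{len} we take an auxiliary matrix $B$ from the Gaussian unitary ensemble. By Crofton's formula \cite{EK}, the length of the curve $P_n(\lambda)$ is proportional to the mean number of zeros of $\Tr P_nB$. The zeros for all $n$ are roots of a single polynomial of degree at most $2D$. Bounding length by degree in this way goes back to the proof of Spijker's lemma in \cite{WT}. The bound \eqref{area} is a version of the classical computation of the degree of an eigenvector bundle \cite{BBT}.

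For GRE the conservation laws are $1,H,\dots,H^{N-1}$, with mean degree $(N-1)/2$. Then \eqref{area} is almost surely an equality, which is a sample-by-sample counterpart of the scaling $\chi\sim N$ of \cite{SMKZ}.

We now turn to integrable chains. Put
\begin{equation*}
H_{j,j+1}=(1+\gamma)\sigma^x_j\sigma^x_{j+1}+(1-\gamma)\sigma^y_j\sigma^y_{j+1}+\Delta\sigma^z_j\sigma^z_{j+1}.
\end{equation*}
The periodic XYZ chain is $\sum_{j=1}^LH_{j,j+1}$, and the open one is
\begin{equation}
H=\sum_{j=1}^{L-1}H_{j,j+1}+h_1\sigma^z_1+h_L\sigma^z_L.\label{open}
\end{equation}
The XXZ chain is the case $\gamma=0$. The periodic Hubbard chain is
\begin{equation}
H=-\sum_{j,\sigma}(c^\dagger_{j\sigma}c_{j+1\,\sigma}+{\rm h.c.})+U\sum_jn_{j\uparrow}n_{j\downarrow}.\label{hub}
\end{equation}

\medskip\noindent\textbf{Theorem 2.} \emph{Let $L\ge3$. Each family below has an eigenbasis of degree at most $4L^2N$, where $N$ is the dimension of the space on which it acts.}

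(a) \emph{The open chain \eqref{open}, along any straight line in the space of $(\gamma,\Delta,h_1,h_L)$. If $\gamma=0$ on the line, one may restrict to any magnetization sector.}

(b) \emph{The periodic XXZ chain with $\lambda=\Delta$, with any twist about the $z$ axis, in any magnetization sector.}

(c) \emph{The periodic XYZ chain with $L$ odd, along any straight line in the $(\gamma,\Delta)$ plane.}

(d) \emph{The Hubbard chain \eqref{hub} with $\lambda=U$, in any sector with fixed numbers of up and down fermions.}

\noindent\emph{In particular, for that eigenbasis,}
\begin{gather}
\frac1N\sum_n\int_{\mathbb R}\sqrt{\chi_n}\,d\lambda\le18L^2,\label{main}\\
\frac1N\int_{\mathbb C}\sum_n\chi_n\,d^2\lambda\le4\pi L^2 .\label{mainC}
\end{gather}

The mechanism is simplest for the periodic XXZ chain. Its $j$-th conserved charge has degree at most $j$ in $\Delta$. At $\Delta=0$ and generic twist, each of the $L$ fermionic mode occupations is an affine combination of the first $L$ charges. Products of $L$ such combinations form a complete set at $\Delta=0$, hence at all but finitely many $\Delta$. They have degree at most $L^2$. No information on Bethe roots of the interacting chain is needed.

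To compare with the distributions of \cite{SMKZ}, draw $n$ uniformly, and draw $\lambda$ uniformly from an interval of length $\ell$. Then \eqref{main}, with the Markov and Jensen inequalities, and \eqref{rad} give
\begin{gather}
{\rm Prob}(\chi>x)\le\frac{18L^2}{\ell\sqrt x},\qquad
e^{\langle\ln\chi\rangle}\le\Big(\frac{18L^2}{\ell}\Big)^2,\label{dist}\\
{\rm Prob}(\rho<y)\le32L^2y/\ell .
\end{gather}
In every sector of exponentially large dimension, the scaled susceptibility $\chi/N$ therefore tends to zero in probability. Perturbation theory for a typical state converges in a disk of radius at least of order $L^{-2}$. Since $\arccos{\cal F}$ is the Fubini--Study distance, \eqref{main} also controls finite changes of the coupling:
\begin{equation}
\langle\arccos{\cal F}_n(\lambda,\lambda+\delta)\rangle\le18L^2|\delta|/\ell .\label{quench}
\end{equation}

Locality alone does not give these bounds. By a nearest-neighbor operator we mean any sum of operators acting on pairs of adjacent sites of the open chain.

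\medskip\noindent\textbf{Theorem 3.} \emph{Let $H(\Delta)$ be the open XXZ chain with $h_1=h_L=0$, on the full space of dimension $N=2^L$. Consider $H(\Delta)+W$, with $W$ a Hermitian nearest-neighbor operator.}

(a) \emph{For all $W$ outside a proper algebraic subset, the spectrum is simple at every real $\Delta$, and}
\begin{equation}
\frac1N\int_{\mathbb C}\sum_n\chi_n\,d^2\Delta=\frac\pi2\,2^L\Big[1-4^{1-L}\binom{2L-2}{L-1}\Big].\label{gen}
\end{equation}

(b) \emph{There is an absolute constant $C$ such that, for every sufficiently large $L$, there are operators $W$ as in {\rm(a)}, of arbitrarily small norm, with}
\begin{equation}
\frac1N\sum_n\int_{\mathbb R}\sqrt{\chi_n}\,d\Delta\ge2^Le^{-CL^{3/5}}.\label{weak}
\end{equation}

The bracket in \eqref{gen} tends to one. In this integrated sense a generic local chain is asymptotically as sensitive as GRE, whatever the size of $W$. The proof establishes a von Neumann--Wigner non-crossing rule within the space of nearest-neighbor chains; generic nondegeneracy at a single coupling was studied in \cite{KLW}. The length in \eqref{weak} comes from narrow avoided crossings between magnetization sectors mixed by $W$, so it is not a bound on the typical $\chi$.

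Theorem 2 has several limitations. It allows exceptional states and couplings. In particular, it does not bound the arithmetic mean of $\chi$ at a given real coupling, the quantity whose regularization is plotted in \cite{Pandey}. That mean is controlled only in the integrated form \eqref{mainC}. We do not claim that the exponent in $L^4$ is optimal; the data of \cite{Pandey} at $\Delta=1.1$ suggest $L^2$. Finally, if levels are degenerate along the whole line, the theorem selects a basis in their eigenspaces. Otherwise the basis is unique.

In summary, the motion of eigenstates is bounded by the degree of the conservation laws in the coupling. For the integrable chains above the mean degree is $O(L^2)$, and the typical fidelity susceptibility is polynomial. For GRE and for generic nearest-neighbor chains the mean degree is proportional to the Hilbert space dimension. By \eqref{quench}, an integrable quench of size $\delta\ll L^{-2}$ from a typical coupling leaves most many-body eigenstates almost unchanged, although $\delta$ may exceed the mean level spacing by an exponential factor.

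\onecolumngrid
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Supplementary material to\\ ``Polynomial fidelity susceptibility of typical eigenstates in interacting integrable chains''}

\subsection{Derivation of formulas \eqref{len}--\eqref{rad}}

Equip $\bigwedge^N{\cal M}_N$ with the norm induced by the Hilbert--Schmidt product. In \eqref{deg} we then have $|\alpha|=\|\omega(\lambda)\|$. Orthonormal bases form a compact set, so \eqref{deg} is a \emph{closed condition} on the pair $(H(\lambda),\omega(\lambda))$. We may therefore divide $\omega$ by the greatest common divisor of its components, and assume that it vanishes nowhere in $\mathbb C$.

The Pl\"ucker relations hold for real $\lambda$, hence identically. So $\omega(\lambda)$ represents an $N$-dimensional subspace ${\cal A}(\lambda)\subset{\cal M}_N$ for every complex $\lambda$. This subspace is spanned by the contractions of $\omega(\lambda)$ with fixed $(N-1)$-covectors. These are matrix polynomials that commute with each other and with $H(\lambda)$ for real $\lambda$, hence for all $\lambda$. Near any point we can write $\omega=Q_1\wedge\dots\wedge Q_N$ with $Q_j(\lambda)$ holomorphic.

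For $B\in{\cal M}_N$ and $w\in\mathbb C^N$ put
\begin{equation}
G_B(\lambda)=\det\big[\Tr(Q_iBQ_j)\big]_{i,j},\qquad F_w(\lambda)=\det\big[(w^TQ_i)_j\big]_{i,j}.
\end{equation}
The first expression is a quadratic form in $\omega$ and the second is a linear form in $\omega$. They are thus globally defined polynomials, with $\deg G_B\le2D$ and $\deg F_w\le D$.

Write $G$ for $G_B$ with $B=1$, and ${\cal E}$ for its zero set. On the real axis $G=\alpha^2\ne0$. So ${\cal E}$ has at most $2D$ points, and none is real.

Triangularize ${\cal A}(\lambda)$ simultaneously, and let $q_{in}$ be the diagonal entries of $Q_i$. Then
\begin{equation}
\Tr Q_iQ_j=\sum_nq_{in}q_{jn},\qquad G=(\det q)^2.\label{gram}
\end{equation}
For $\lambda\notin{\cal E}$ it follows that ${\cal A}(\lambda)$ contains a matrix with distinct eigenvalues. Being commutative and $N$-dimensional, ${\cal A}(\lambda)$ is spanned by the rank-one spectral projectors $P_n(\lambda)$ of that matrix. These are locally holomorphic and commute with $H(\lambda)$. On the real axis they are the projectors in \eqref{deg}. This proves the analyticity statements.

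\emph{Length.} Outside ${\cal E}$ we have
\begin{equation}
G_B=G\prod_n\Tr(P_nB).\label{prod}
\end{equation}
For real $\lambda$, $P_n$ moves on the unit sphere of the Euclidean space of Hermitian matrices. Its speed is $\sqrt{2\chi_n}$, because ${\cal F}_n^2=\Tr P_n(\lambda)P_n(\lambda+\delta)$.

Crofton's formula \cite{EK} states that a curve of length $\Lambda$ on a unit sphere meets the hyperplane orthogonal to a standard Gaussian vector $\Lambda/\pi$ times on average. Take $B$ to be that vector. Almost surely $G_B\not\equiv0$. By \eqref{prod}, there are then at most $2D$ pairs $(n,\lambda)$ with $\lambda$ real and $\Tr P_n(\lambda)B=0$. Hence $\pi^{-1}\sum_n\int\sqrt{2\chi_n}\,d\lambda\le2D$, which is \eqref{len}.

\emph{Area.} Locally outside ${\cal E}$, choose holomorphic, unnormalized vectors $\psi_n$ spanning the ranges of the $P_n$. Definition \eqref{fid} gives $\chi_n=\partial_\lambda\partial_{\bar\lambda}\ln\|\psi_n\|^2$. Also
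\begin{equation}
F_w=e(\lambda)\prod_nw^T\psi_n(\lambda),
\end{equation}
where $e$ is holomorphic, nonzero and independent of $w$. For standard complex Gaussian $w$, the zeros of $w^T\psi_n$ have mean density $\pi^{-1}\partial_\lambda\partial_{\bar\lambda}\ln\|\psi_n\|^2$ \cite{EK}. Counting with multiplicity,
\begin{equation}
\int_{\mathbb C}\sum_n\chi_n\,d^2\lambda=\pi\,\big\langle\#\{\text{zeros of $F_w$ outside ${\cal E}$}\}\big\rangle_w\le\pi D.\label{zeros}
\end{equation}

\emph{Radius of convergence.} Let $\lambda_0\in{\cal E}$ be a zero of $G$ of order $k$, and let ${\cal A}(\lambda_0)$ have $p$ distinct joint eigenvalues. By \eqref{gram}, the matrix $\Tr Q_iQ_j$ has rank at most $p$ at $\lambda_0$, so $k\ge N-p$. At least $N-2(N-p)\ge N-2k$ joint eigenvalues are therefore simple. Their projectors are holomorphic near $\lambda_0$. Thus at most $2k$ branches $P_n$ are singular there.

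If $\lambda$ is real and $\rho_n(\lambda)<y$, the series of $P_n$ has a singularity at some $\lambda_0\in{\cal E}$ with $|\lambda-\lambda_0|=\rho_n(\lambda)$. Different $n$ with the same $\lambda_0$ give different branches, because $P_nP_m=0$ persists under continuation. So a given $\lambda_0$ accounts for at most $2k$ indices $n$, on a set of real $\lambda$ of length at most $2y$. Since $\sum k\le2D$, we obtain \eqref{rad}. This proves Theorem 1.

\medskip
Call a matrix \emph{derogatory} if it has an eigenspace of dimension at least two. Equivalently, $1\wedge X\wedge\dots\wedge X^{N-1}=0$. A matrix is nonderogatory exactly when its transpose has a cyclic vector.

\medskip\noindent\textbf{Lemma 1.} \emph{Suppose that $H(\lambda)$ is nonderogatory for all $\lambda\in\mathbb C$, and put $\omega=1\wedge H\wedge\dots\wedge H^{N-1}$. Then $\int_{\mathbb C}\sum_n\chi_n\,d^2\lambda=\pi\deg\omega$.}

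\emph{Proof.} At each point of ${\cal E}$, almost every $w$ is cyclic for $H^T$. So $F_w$ almost surely has no zeros in ${\cal E}$. For real $\lambda$ and unit eigenvectors, $|F_w|=\|\omega\|\prod_n|w^T\psi_n|$. Let $\lambda\to\infty$ along a sequence on which all $\psi_n$ converge. This shows that $\deg F_w=\deg\omega$ almost surely. Now use \eqref{zeros}. $\square$

\medskip
Derogatory matrices have codimension two among complex symmetric matrices and three among all matrices. Lemma 1 thus applies almost surely to GRE, with $\deg\omega=N(N-1)/2$.

\subsection{A criterion for low degree}

\noindent\textbf{Lemma 2.} \emph{If Hermitian families $H^{(k)}_0+\lambda H^{(k)}_1$ have eigenbases of degree at most $D$ and converge to $H_0+\lambda H_1$, the limit has one too.}

\emph{Proof.} Normalize the polynomials $\omega^{(k)}$ in the finite-dimensional space of polynomials of degree at most $D$, and pass to a convergent subsequence. The limit is nonzero, and \eqref{deg} is a closed condition. $\square$

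\medskip
Let $H(g)$ depend affinely on a vector $g$ of couplings. Suppose that a polynomial $\omega(g)\not\equiv0$ of degree at most $D$ satisfies \eqref{deg} for all real $g$. Then $H$ has an eigenbasis of degree at most $D$ along \emph{every} line. Indeed, $\omega$ does not vanish identically on suitable arbitrarily small translates of the line, and Lemma 2 applies. Note also that degree bounds add under direct sums, by taking the exterior product of the polynomials.

\medskip\noindent\textbf{Lemma 3.} \emph{Let $\hat n_1(g),\dots,\hat n_r(g)$ be matrix polynomials of degree at most $q$. Suppose that for real $g$ they are normal and commute with each other and with $H(g)$. Suppose that at one real point $g_0$ their eigenvalues lie in $\{0,1\}$ and their joint eigenspaces are one-dimensional. Then along every line $H$ has an eigenbasis of degree at most $Nrq$.}

\emph{Proof.} For each of the $N$ joint eigenvalues $\nu\in\{0,1\}^r$ at $g_0$, put
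\begin{equation}
Q_\nu(g)=\prod_{i=1}^r\big(\hat n_i(g)+\nu_i-1\big).
\end{equation}
At $g_0$ these are the joint spectral projectors, up to sign. So $\omega=\bigwedge_\nu Q_\nu$ is a nonzero polynomial of degree at most $Nrq$. For real $g$, all $Q_\nu$ are diagonal in one orthonormal eigenbasis of $H(g)$, which gives \eqref{deg}. $\square$

\medskip
Products of commuting operators, with completeness checked at one special parameter value, are also used in the separation of variables of Maillet and Niccoli \cite{MN}.

We call a power series in $u$ \emph{graded} if its $j$-th coefficient is a polynomial of degree at most $j$ in the couplings, for every $j$. Sums, products and exterior products of graded series are graded. So is the substitution of a graded series without constant term into a numerical power series.

\subsection{Calculation for periodic XXZ and XYZ chains}

On an auxiliary spin $0$ and a site $j$ define
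\begin{equation}
R_{0j}=\tfrac{a+b}2+\tfrac{a-b}2\sigma_0^z\sigma_j^z+\tfrac{c+d}2\sigma_0^x\sigma_j^x+\tfrac{c-d}2\sigma_0^y\sigma_j^y,\qquad
T=\Tr_0\big(e^{i\phi\sigma_0^z/2}R_{0L}\cdots R_{01}\big).\label{R}
\end{equation}
We allow a twist $\phi\ne0$ only when $\gamma=d=0$. Let $M$ be the number of down spins. The matrix $T$ conserves the parity of $M$, and conserves $M$ itself if $d=0$. We use two standard facts.

(F1) For fixed $\gamma,\Delta,\phi$, all transfer matrices whose weights satisfy
\begin{equation}
cd=\gamma ab,\qquad a^2+b^2-c^2-d^2=2\Delta ab\label{curve}
\end{equation}
commute with each other \cite{Baxter}.

(F2) Take the free-fermion weights $a=1$, $b=u$, $c^2=1+u^2$, $d=0$. Let $Z$ be the set of $L$ solutions of $z^L=(-1)^{M-1}e^{-i\phi}$. The sector with $M$ down spins has a basis of plane-wave Slater determinants, labeled by the $M$-element subsets $A\subset Z$. On these, $T$ has eigenvalues \cite{SYY,Baxter}
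\begin{equation}
\big(e^{i\phi/2}+(-1)^Me^{-i\phi/2}u^L\big)\prod_{z\in A}\frac{u+z}{1-uz}.\label{ff}
\end{equation}

We solve \eqref{curve} by the graded series
\begin{equation}
a=1,\qquad b=u,\qquad c\pm d=\sqrt{1+u^2-2(\Delta\mp\gamma)u}.
\end{equation}
At $u=0$, $R_{0j}$ is the swap of two spins. So $T(0)$ is the twisted shift, which is unitary and independent of the couplings. The charges $I_j$ defined by
\begin{equation}
\ln\big[T(0)^{-1}T(u)\big]=\sum_{j\ge1}u^jI_j\label{I}
\end{equation}
thus have degree at most $j$ in $(\gamma,\Delta)$. The product of the swap with $R_{0j}$ is $1+\frac u2(H_{0,j}-\Delta)+O(u^2)$. Hence $2I_1+\Delta L$ is the Hamiltonian, with twisted boundary bond.

The charges are normal for real couplings. To see this, note that transposing $R_{0j}$ on site $j$ has the same effect as exchanging $a\leftrightarrow b$ and conjugating by $\sigma_0^x$. Also $\sigma^x_0e^{-i\phi\sigma_0^z/2}\sigma^x_0=e^{i\phi\sigma_0^z/2}$. For real weights, therefore,
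\begin{equation}
T(a,b,c,d)^\dagger=T(b,a,c,d).\label{adj}
\end{equation}
Conditions \eqref{curve} are symmetric in $a$ and $b$. By (F1), the matrices $T(u)$ with small real $u$, together with their adjoints, generate a commutative algebra. It contains all $I_j$ and $I_j^\dagger$.

Now set $\gamma=\Delta=0$ and fix the parity of $M$. Let $n_z$ be the occupation of the mode $z$. We have
\begin{equation}
\frac{d}{du}\ln\frac{u+z}{1-uz}=\frac{z+z^{-1}}{1-u(z-z^{-1})-u^2}=(z+z^{-1})\sum_{j\ge0}u^jp_j(z-z^{-1}),
\end{equation}
where $p_j$ is a monic polynomial of degree $j$. So \eqref{ff} gives
\begin{equation}
jI_j={\rm const}+\sum_{z\in Z}(z+z^{-1})\,p_{j-1}(z-z^{-1})\,n_z.\label{lin}
\end{equation}
By the Vandermonde determinant, the equations with $1\le j\le|Z|$ can be solved for the $n_z$ if all $z+z^{-1}$ are nonzero and all $z-z^{-1}$ are distinct. This is the condition
\begin{equation}
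zz'\ne-1\quad\text{for all }z,z'\in Z.\label{nores}
\end{equation}
When it holds, each $n_z$ is an affine combination of $I_1,\dots,I_{|Z|}$ at the free point. Define $\hat n_z(g)$ as the same combination of the $I_j(g)$. Lemma 3 applies with $r=q=|Z|=L$, and gives $D\le L^2N$.

Since $(zz')^L=e^{-2i\phi}$, condition \eqref{nores} holds whenever $e^{2i\phi}\ne(-1)^L$. Taking $g=\Delta$ and a fixed $M$ proves Theorem 2(b) for these twists. Lemma 2 gives the remaining twists. For odd $L$, the value $\phi=0$ satisfies the condition. Taking $g=(\gamma,\Delta)$ and summing over the two parity sectors proves Theorem 2(c).

\subsection{Calculation for the Hubbard chain}

Fix the numbers $M_1,M_2$ of up and down fermions. A Jordan--Wigner transformation and a change of signs of basis vectors turn \eqref{hub}, up to an additive constant, into
\begin{equation}
\sum_j\big(\sigma_j^+\sigma^-_{j+1}+\tau_j^+\tau^-_{j+1}+{\rm h.c.}\big)+\frac U4\sum_j\sigma^z_j\tau^z_j,\label{ladder}
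\end{equation}
with twists $\phi_1,\phi_2\in\{0,\pi\}$ for the two species. We treat arbitrary real twists.

Let $R^\sigma,R^\tau$ be two copies of the matrix in \eqref{R}, with the same weights, $d=0$ and $c^2=a^2+b^2$. Shastry \cite{Shastry} proved that for fixed $U$ the matrices
\begin{equation}
T=\Tr_0\Big(e^{i(\phi_1\sigma_0^z+\phi_2\tau_0^z)/2}\prod_{j=L}^{1}e^{h\sigma_0^z\tau_0^z/2}R^\sigma_{0j}R^\tau_{0j}e^{h\sigma_0^z\tau_0^z/2}\Big),\qquad\sinh2h=\frac{Uab}{2c^2},
\end{equation}
commute with each other. The twists are allowed because his intertwiner conserves both magnetizations.

Take $a=1$, $b=u$ and $h=\frac12\,{\rm arsinh}\,[Uu/(2+2u^2)]$. These series are graded, so the charges \eqref{I} have degree at most $j$ in $U$. Since $h=Uu/4+O(u^3)$, the charge $I_1$ is \eqref{ladder}. Conjugation by $\sigma_0^x\tau_0^x$ fixes $\sigma_0^z\tau_0^z$, and the equation for $h$ is symmetric in $a$ and $b$. So \eqref{adj} holds again, and the $I_j$ are commuting normal matrices for real $U$.

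At $U=0$, $T$ is a product of two transfer matrices of the type in (F2). Therefore \eqref{lin} holds with $Z$ the union of the two sets of modes. Suppose that none of $2\phi_1$, $2\phi_2$, $\phi_1\pm\phi_2$ lies in $\pi\mathbb Z$. Then $Z$ has $2L$ distinct elements and satisfies \eqref{nores}. Lemma 3 with $r=q=2L$ gives $D\le4L^2N$. Lemma 2 extends this to all twists, which proves Theorem 2(d).

\subsection{Calculation for open chains}

Here $g=(\gamma,\Delta,h_1,h_L)$. We construct commuting operators for an inhomogeneous chain, and keep track of the degree as the inhomogeneity tends to zero. Let $b(u)$ solve
\begin{equation}
b''=(\Delta^2-\gamma^2-1)b+2\gamma^2b^3,\qquad b(0)=0,\quad b'(0)=1,
\end{equation}
and put
\begin{equation}
a=\frac{b'+\Delta b}{1-\gamma^2b^2},\qquad c=1,\qquad d=\gamma ab,\qquad K_j(u)=b'+h_jb\,\sigma_j^z\quad(j=1,L).
\end{equation}
Let $\check R_j(u)$ be the swap of sites $j,j+1$ multiplied by the matrix $R_{j,j+1}$ of \eqref{R} with these weights. By induction, the coefficient of $u^k$ in $b$ has degree at most $k-1$ in the couplings. So $\check R_j$ and $K_j$ are graded. They are analytic near $u=0$, and
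\begin{equation}
\check R_j(u)=1+\tfrac u2(H_{j,j+1}+\Delta)+O(u^2),\qquad K_j(u)=1+uh_j\sigma_j^z+O(u^2).\label{first}
\end{equation}

These are Baxter's elliptic weights in a rescaled variable. Indeed, let $\gamma=k\sn^2\eta$, $\Delta={\rm cn}\,\eta\,{\rm dn}\,\eta$ and $x=u\sn\eta$, where $k$ is the modulus. Then $b=\sn x/\sn\eta$, and
\[
a:b:c:d=\sn(x+\eta):\sn x:\sn\eta:k\sn\eta\,\sn x\,\sn(x+\eta).
\]
Such $(\gamma,\Delta)$ fill an open set, and all Taylor coefficients are polynomials. The Yang--Baxter equation \cite{Baxter} and the addition formula for $\sn$ therefore hold for all couplings:
\begin{gather}
\check R_j(u)\check R_{j+1}(u+v)\check R_j(v)=\check R_{j+1}(v)\check R_j(u+v)\check R_{j+1}(u),\label{YB}\\
b(u\pm v)=\frac{b(u)b'(v)\pm b(v)b'(u)}{1-\gamma^2b(u)^2b(v)^2}.\label{add}
\end{gather}
Using $b'^2=1+(\Delta^2-\gamma^2-1)b^2+\gamma^2b^4$, one also finds
\begin{equation}
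\check R_j(u)\check R_j(-u)=1-b^2,\qquad K_j(u)K_j(-u)=b'^2-h_j^2b^2.\label{uni}
\end{equation}

At either end of the chain, $K$ and the adjacent $\check R$ satisfy the reflection equation \cite{Cherednik,Sklyanin}
\begin{equation}
\check R(u-v)K(u)\check R(u+v)K(v)=K(v)\check R(u+v)K(u)\check R(u-v).\label{RE}
\end{equation}
To check it, note that the two sides are transposes of each other. On each of the two parity blocks of the bond, with Pauli matrices $\tau$ acting in the block, $\check R\propto1+\theta b\,\tau^x$ and $K\propto1+\kappa\tau^z$. Here $\theta\in\{1,\gamma\}$ and $\kappa=h_jb/b'$. The antisymmetric part of the left side is proportional to
\[
b(u-v)[\kappa(u)+\kappa(v)]-b(u+v)[\kappa(u)-\kappa(v)],
\]
which vanishes by \eqref{add}.

Take small rapidities $\xi_1,\dots,\xi_L$. For a given $i$, let $\zeta_1,\dots,\zeta_{L-1}$ be this list with $\xi_i$ removed, and write $R_j^\pm=\check R_j(\xi_i\pm\zeta_j)$. Define
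\begin{equation}
S_i=R^-_{i-1}\cdots R^-_1\;K_1(\xi_i)\;R_1^+\cdots R^+_{L-1}\;K_L(\xi_i)\;R^-_{L-1}\cdots R^-_i .\label{S}
\end{equation}
These operators commute, by the following argument of Cherednik \cite{Cherednik}. Let the generators $s_0,\dots,s_L$ of the affine Weyl group of type $C_L$ act on $\xi$: $s_0$ and $s_L$ change the signs of $\xi_1$ and $\xi_L$, and the other $s_j$ exchange $\xi_j$ and $\xi_{j+1}$. Assign to them the matrices $K_1(-\xi_1)$, $K_L(\xi_L)$ and $\check R_j(\xi_j-\xi_{j+1})$, divided by the square roots of the scalars in \eqref{uni}. Relations \eqref{YB}, \eqref{uni} and \eqref{RE} match the Coxeter relations. So the assignment extends to a cocycle $C_{ww'}(\xi)=C_w(w'\xi)C_{w'}(\xi)$. Up to scalars, the $S_i$ are its values on the basic translations, which commute and fix $\xi$.

Now set $\xi_j=jt$. The $S_i$ become commuting graded series in $t$, with three properties.

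(i) For real $g$ and small imaginary $t$, each $S_i$ is a multiple of a unitary matrix. This follows from \eqref{uni}, since $\check R(u)^\dagger=\check R(-u)$ and $K(u)^\dagger=K(-u)$ for imaginary $u$.

(ii) $S_1=1+t\,[H+\Delta(L-1)]+O(t^2)$. This follows from \eqref{first}, since each bond occurs twice in \eqref{S}, with arguments that sum to $2\xi_i$.

(iii) At $g_0=(0,1,0,1)$, $S_i$ is a polynomial in $t$ of degree $2L-1$, with top coefficient $\beta_i\sigma_i^z$, where $\beta_i=i\prod_{j\ne i}(i^2-j^2)\ne0$. Indeed, at this point $K_1=1$, $K_L=1+u\sigma^z_L$ and $\check R_j=1+u\Pi_j$, with $\Pi_j$ the swap. The swaps in \eqref{S} carry $\sigma_L^z$ to $\sigma_i^z$.

For each spin configuration $s\in\{\pm1\}^L$ put
\begin{equation}
Q_s=\prod_{i=1}^L\big(S_i+s_i\beta_it^{2L-1}\big),\qquad\Omega(g,t)=\bigwedge_sQ_s=\sum_kt^k\omega_k(g).
\end{equation}
The series $\Omega$ is graded, so $\deg\omega_k\le k$. By (iii), at $g_0$ the top coefficient of $Q_s$ is a nonzero multiple of $|s\rangle\langle s|$. Hence $\omega_k(g_0)\ne0$ for $k=NL(2L-1)$. The first coefficient $\omega_m$ that does not vanish identically thus has
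\[
\deg\omega_m\le m\le NL(2L-1).
\]

Fix a real $g$. By (i), for small imaginary $t\neq0$ all $S_i$ are diagonal in one orthonormal basis. With its projectors, $t^{-m}\Omega=\alpha P_1\wedge\dots\wedge P_N$, and each $P_n$ commutes with $(S_1-1)/t$. Let $t\to0$ along a sequence on which the bases converge. By (ii), the limiting basis diagonalizes $H(g)$. So $\omega_m(g)$ satisfies \eqref{deg}. The remark after Lemma 2 gives $D\le NL(2L-1)$ along every line.

If $\gamma=0$, the $S_i$ conserve the magnetization. The same proof then applies in a sector, with $g=(\Delta,h_1,h_L)$ and with $s$ running over the configurations of that sector. This proves Theorem 2(a). Formulas \eqref{main} and \eqref{mainC} follow from Theorem 1, since $4\sqrt2\,\pi<18$.

\subsection{The non-crossing rule}

Let ${\cal L}$ be the complex vector space of nearest-neighbor operators, not necessarily Hermitian. Let ${\cal Z}\subset{\cal L}$ be the algebraic cone of derogatory operators.

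\medskip\noindent\textbf{Lemma 4.} \emph{${\cal Z}$ has codimension at least two in ${\cal L}$.}

\emph{Proof.} Let ${\cal D}\subset{\cal L}$ consist of the operators diagonal in the spin basis. Their eigenvalues $E_s$ are linear forms on ${\cal D}$. On the fields $\sum_jw_j\sigma^z_j$ they equal $w\cdot s$. The vertices $s$ of the cube are distinct, and no three are collinear. Hence a generic element of ${\cal D}$ has simple spectrum, and a generic element of each hyperplane $E_s=E_{s'}$ has no triple eigenvalue.

Suppose that ${\cal Z}$ contains the zero set of a nonconstant homogeneous polynomial $\Phi$. The restriction of $\Phi$ to ${\cal D}$ is nonzero and homogeneous. Its zero set lies in the union of the hyperplanes $E_s=E_{s'}$, so it contains one of them. Choose $X_0$ on that hyperplane, with no triple eigenvalue.

Near $X_0$, ${\cal Z}$ is a finite union of analytic sets ${\cal Z}_{ss'}$, one for each pair that is degenerate at $X_0$. Here ${\cal Z}_{ss'}$ is the set on which $X$ acts as a scalar on the corresponding two-dimensional spectral subspace. Some ${\cal Z}_{ss'}$ therefore contains a hypersurface germ $\{\varphi=0\}$ through $X_0$. Fix this pair.

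Take $X_1\in{\cal D}$ with $E_s(X_1)\ne E_{s'}(X_1)$. Then $\varphi(X_0+xX_1)$ has an isolated zero at $x=0$. By Hurwitz's theorem, for any $Y\in{\cal L}$ there are $x(\epsilon)\to0$ such that
\[
X=X_0+x(\epsilon)X_1+\epsilon Y\in{\cal Z}_{ss'}
\]
for small $\epsilon$. So $X-E$ has a two-dimensional kernel for some $E\to E_s(X_0)$. Its Schur complement on ${\rm span}\{|s\rangle,|s'\rangle\}$ then vanishes. In particular,
\begin{equation}
\sum_{k\ge0}\epsilon^{k+1}\langle s'|Y({\cal R}Y)^k|s\rangle=0,\qquad
{\cal R}=\sum_{s''\ne s,s'}\frac{|s''\rangle\langle s''|}{E-E_{s''}(X_0+xX_1)}.\label{schur}
\end{equation}
The denominators have nonzero limits as $\epsilon\to0$.

We now choose $Y$ so that \eqref{schur} fails. Let $l$ be the last site at which $s$ and $s'$ differ, and write $\bar s_i=-s_i$. Put $Y=Y_1+\dots+Y_l$, where
\begin{equation}
Y_1=|\bar s_1\rangle\langle s_1|\ \text{ on site }1,\qquad
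Y_i=|s'_{i-1}\,\bar s_i\rangle\langle\bar s_{i-1}\,s_i|\ \text{ on sites }i-1,i .
\end{equation}
Consider a sequence of these moves leading from $s$ to $s'$. Only $Y_i$ and $Y_{i+1}$ touch site $i$, and $Y_{i+1}$ cannot act while that site has its initial value. So the first use of $Y_{i+1}$ comes after the first use of $Y_i$. Site $l$ must change, so all $l$ moves occur. The only possible sequence of length $l$ is thus $Y_l\cdots Y_1$.

This sequence passes through the configurations $(s'_1,\dots,s'_{i-1},\bar s_i,s_{i+1},\dots,s_L)$. For $i=l$ this is $s'$, and for $i<l$ it differs from both $s$ and $s'$. The left side of \eqref{schur} is therefore $\epsilon^l(c_0+o(1))$ with $c_0\ne0$, a contradiction. $\square$

\subsection{Calculation for the perturbed chain}

Write $H(\Delta)=H_0+\Delta V$, with $V=\sum_j\sigma^z_j\sigma^z_{j+1}$.

\emph{Proof of Theorem 3(a).} By Lemma 4, the set ${\cal Z}+\mathbb CV$ lies in a proper algebraic subset of ${\cal L}$. The Hermitian operators are a real form of ${\cal L}$. So, for Hermitian $W$ outside a proper algebraic subset, $H(\Delta)+W$ is nonderogatory for all complex $\Delta$. Its spectrum is then simple for real $\Delta$, and Lemma 1 applies.

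For real $\Delta$ we have $\|\omega\|=\prod_{n<m}|E_n-E_m|$. The eigenvalues of $V$ have multiplicities $2\binom{L-1}k$, $0\le k\le L-1$. The number of pairs of basis states with different eigenvalues of $V$ is thus
\begin{equation}
p=\frac12\Big[4^L-4\binom{2L-2}{L-1}\Big].
\end{equation}
As $\Delta\to\infty$, the corresponding $p$ gaps grow linearly and all others stay bounded. So $\deg\omega\le p$. The coefficient of $\Delta^p$ is a polynomial in $W$. It is nonzero when $H_0+W$ is a generic longitudinal field. After removing one more proper algebraic subset we have $\deg\omega=p$, and Lemma 1 gives \eqref{gen}.

\emph{Proof of Theorem 3(b).} Consider the sectors with $M_1=\lfloor L/2\rfloor$ and $M_2=\lfloor L/2-L^{4/5}\rfloor$ down spins. By Stirling's formula, their dimensions satisfy $N_1N_2\ge4^Le^{-CL^{3/5}}$.

First add an arbitrarily small field $W_0=\sum_jw_j\sigma_j^z$. The discriminant of $H(\Delta)+W_0$ is a polynomial in $(\Delta,w)$, nonzero for large generic $w$. So for generic $w$ the spectrum is simple except at finitely many crossing points $\Delta$. Adding a common constant to all $w_j$ shifts the two sectors against each other, and does not move their internal crossing points. We may thus assume that both sectors have simple spectrum whenever a level of one meets a level of the other.

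Let $J(\Delta)$ count the pairs of levels, one from each sector, in which the level from the first sector is lower. For a uniformly chosen configuration with $M$ down spins, $V$ has mean $(L-2M)^2/L-1$ and variance at most $L$. These are the Wald--Wolfowitz formulas for the number of runs \cite{WW}. The two means differ by at least $4L^{3/5}-1$. By Chebyshev's inequality, for large $L$,
\[
J(+\infty)\ge\tfrac34N_1N_2,\qquad J(-\infty)\le\tfrac14N_1N_2 .
\]

Between crossing points, list the magnetizations of all $2^L$ levels in order of increasing energy. At a point where $J$ changes, each cluster of coinciding levels contains at most one level from each of the two sectors. If these two levels exchange order, the list changes in at least two positions within that cluster. Summed over all crossing points, there are thus at least $N_1N_2$ changed positions.

Pick one sample point in each of the intervals into which the crossing points divide the real axis. Let $W\to W_0$ through operators covered by part (a). The ordered eigenprojectors of $H(\Delta)+W$ are smooth in $\Delta$, and at the sample points they converge to those of $H(\Delta)+W_0$. States with different magnetizations are at Fubini--Study distance $\pi/2$. Hence
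\begin{equation}
\liminf_{W\to W_0}\sum_n\int_{\mathbb R}\sqrt{\chi_n}\,d\Delta\ge\frac\pi2N_1N_2 .
\end{equation}
Dividing by $N=2^L$ gives \eqref{weak} for $W$ close enough to $W_0$. $\square$

\end{document}
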